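# Splitting the CASH: The Price of Two-Level Search under Hard Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many AutoML methods treat Combined Algorithm Selection and Hyperparameter optimization (CASH) on two levels: each model class has its own optimizer, and a bandit decides which optimizer to advance. We ask how much budget this design must waste compared with the best joint search. We consider $K$ model classes with finite search spaces, unit-cost experiments and known, independent priors. Within a class the prior is arbitrary, and evaluations may be noisy.

The target is a fixed fraction, say 99%, of the expected improvement that the Bayes-optimal joint search obtains with $T$ experiments, up to $\epsilon$ times the loss scale. Each optimizer is built without the other classes' priors. If the optimizers are told $T$, a hard budget of $\Theta(T\log(1/\epsilon))$ is necessary and sufficient in the worst case, for every $K\ge2$. If they are told only $K$ and the accuracy, a single anytime run reaches the target for every $T$ after $O(T\log K\log(1/\epsilon))$ experiments. This is optimal up to a factor $\log\log(K/\epsilon)$, and up to a constant when $K$ or $\epsilon$ is fixed. Raising the fraction to 100% costs at most one more factor $\log(1/\epsilon)$.

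## 1 Introduction

An AutoML system has to choose a model class and tune it within one limited budget. This is the CASH problem (Thornton et al., 2013). *Combined search* hands the union of all search spaces to a single optimizer. *Two-level CASH* keeps one hyperparameter optimization (HPO) routine per class and lets a bandit divide the budget among them (Hoffman et al., 2014; Liu et al., 2020; Li et al., 2020). Balef, Vernade and Eggensperger (2025) showed that the second design, driven by their max $K$-armed bandit MaxUCB, can outperform standard implementations of the first.

The analysis of MaxUCB takes the reward streams as given, models them as i.i.d., and compares against the best single stream. It leaves open whether splitting the problem is a good idea in the first place. A routine that sees only its own model does not know which loss it has to beat. It cannot tell whether to seek a likely small improvement or an unlikely large one, and the bandit cannot correct a wrong choice. Noise adds a further difficulty: experiments on two models can be valuable together although each is worthless alone.

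**Our main contribution is a nearly tight bound on the price of this decomposition, for finite tuning problems with known independent priors.** The benchmark is the Bayes-optimal combined search, and budgets hold on every run. We assume nothing about stationarity, smoothness or tails.

We construct a two-level method, RateMix (Algorithm 1), whose budget overhead is independent of $K$ when the routines know the budget (Theorem 4.2). When they do not, the overhead grows by a factor $O(\log K)$ (Theorem 4.3). Lower bounds show that the logarithms in the accuracy and in $K$ are both needed, and that they multiply up to an iterated logarithm (Theorem 5.1). At fixed accuracy, therefore, telling the routines the total budget reduces the price from $\Theta(\log K)$ to a constant.

## 2 Solving CASH using Separate Optimizers

There are $K\ge2$ models. Model $k$ has a hidden state $\omega_k$, which takes finitely many values, and a finite set of experiments. An experiment costs one unit and returns an outcome determined by $\omega_k$. Repeating an experiment is allowed. Noise is covered by putting it into $\omega_k$ and treating different seeds or folds as different experiments. None of our bounds depends on the sizes of these sets.

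The data $h_k$ of model $k$ is the set of experiment–outcome pairs seen so far. It determines a current loss $X_k(h_k)\ge0$. The two main examples are:

- **Observed losses.** An experiment reveals the loss of a configuration. Here $X_k$ is the minimum of the losses seen and a known default loss. Up to sign, this is the max $K$-armed objective of Balef et al.
- **Noisy evaluations.** Experiments only give evidence about the test loss. Here $X_k$ is the smallest posterior mean test loss of a configuration of model $k$.

In state $s=(h_1,\dots,h_K)$ the system has loss $M(s)=\min_kX_k(h_k)$. We measure errors against the *loss scale*
$$D=\min_k\max_hX_k(h),$$
so that $0\le M\le D$ always. For observed losses, $D$ is the best default loss. For losses in $[0,1]$, we have $D\le1$.

A *combined search* is any adaptive rule for choosing experiments. Let $\mathcal L_T^*$ be the smallest expected final value of $M$ over combined searches with at most $T$ experiments. In particular, $\mathcal L_0^*$ is the loss before searching.

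A *two-level search* has one *routine* per model. A routine chooses its next experiment from its random seed and its own past outcomes. A pull of arm $k$ makes routine $k$ perform one experiment. The bandit may use all priors, seeds and past outcomes. We distinguish two kinds of routines, for accuracy parameters $\eta$ and $\epsilon$:

- A **budget-aware** routine is built from its own model and $(K,\eta,\epsilon,T)$.
- A **stand-alone** routine is built from its own model and $(K,\eta,\epsilon)$.

A search *$(\eta,\epsilon)$-matches budget $T$* if its final loss satisfies
$$\mathcal L_0^*-\mathbb E M\;\ge\;(1-\eta)(\mathcal L_0^*-\mathcal L_T^*)-\epsilon D.\tag{1}$$
The *price of decomposition* is the infimum of all $C\ge1$ for which routines can be built so that, on every instance satisfying Assumption 3.1 below and for every $T\ge1$, some bandit achieves (1) with at most $CT$ pulls. We write $C_{\rm aware}$ and $C_{\rm alone}$ for the two prices.

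Work on max $K$-armed bandits (David and Shimkin, 2015; Nishihara et al., 2016; Baudry et al., 2022) fixes the reward distributions, so this price does not arise there. The same holds for budgeted learning with one way of advancing each arm. For that problem, Guha and Munagala (2007) and Goel, Khanna and Null (2009) obtain a constant fraction of the optimal value; see also Guha (2026).

The closest line of work concerns *bandit superprocesses*, whose arms have several actions. Whittle (1980) gave a condition under which local actions can be fixed without loss. Vu et al. (2026) verify it for a staged search model. When it fails, Chawla, Christou, Harlev and Scully (2024) ask how much is lost by committing to local actions, and whether each commitment can be computed from its own arm. For maximizing value minus cost, Chawla, Christou and Dang (2025) bound the gap by $e/(e-1)$, with commitments derived from a relaxation of the whole instance.

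Those results allow mutually exclusive actions, which we do not, and they give up a constant fraction of the objective. We answer both questions for CASH under hard budgets, with arbitrarily small error.

## 3 Analysis of a Single HPO Task

**Preliminaries.** We make one assumption throughout.

**Assumption 3.1.** The states $\omega_1,\dots,\omega_K$ are independent, with known laws. Given any data $h_k$, no experiment increases the conditional expectation of $X_k$.

The second condition holds in both examples above. Now fix a model, its current data with loss $X$, and a budget $T$.

**Definition 3.2.** A *burst* $\rho$ is a deterministic adaptive rule that performs between $1$ and $T$ experiments on this model. Let $c_\rho$ be its expected length and $X_\rho$ the model's loss afterwards. Its *relative gain* against a rival loss $y\ge0$, and the best *rate* at $y$, are
$$g_\rho(y)=1-\frac{\mathbb E\min(X_\rho,y)}{\min(X,y)},\qquad r(y)=\max_\rho\frac{g_\rho(y)}{c_\rho}.$$
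Expectations are conditional on the current data. We set $g_\rho(y)=0$ if $\min(X,y)=0$.

The routine does not know $y$. Three properties let it serve all values of $y$ at once. Relative gains are

1. **bounded.** They lie in $[0,1]$. A rate of $1/T$ is already fast enough, and a rate far below $\epsilon/T$ is negligible. → **Only $O(\log(1/\epsilon))$ dyadic rates matter.**
2. **unimodal, with a common peak.** Every $g_\rho$ is nondecreasing on $(0,X]$ and nonincreasing on $[X,\infty)$. → **For a given rate, two bursts cover every $y$ at which that rate is attainable.**
3. **nonnegative.** A burst aimed at the wrong $y$ only wastes time. → **Bursts can be mixed at random.**

Fix an integer $L\ge1$ and put $\delta=2^{-L}$. For each $j=1,\dots,L$, consider the sets
$$\{y>0:\ g_\rho(y)\ge 2^{-j}c_\rho/T\}.$$
Choose two bursts, possibly equal, whose sets cover the union of all these sets. This gives a list $\rho_1,\dots,\rho_{2L}$. The *mixed burst* runs $\rho_i$ with probability proportional to $1/c_{\rho_i}$. Let $\bar c$ be its expected length, and define the *index*
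$$U(y)=\frac1{2L}\sum_{i=1}^{2L}\frac{g_{\rho_i}(y)}{c_{\rho_i}}.$$

**Lemma 3.3.** The mixed burst is well defined. For every $y\ge0$, it lowers the expectation of $\min(X,y)$ by exactly $\bar c\,\min(X,y)\,U(y)$, and
$$U(y)\ge\frac{\min\{1,Tr(y)\}-\delta}{4LT}.\tag{2}$$

The proof is in Appendix B.1.

**Greedy allocation fails under noise.** Suppose that model 1 has test loss $1$ or $3$, model 2 has test loss $2$ or $4$, and all four combinations are equally likely. Then $M=2$. Learning either loss alone leaves $\mathbb EM=2$, while learning both gives $7/4$. The bandit must therefore also make pulls with no immediate value.

## 4 RateMix

**Description of RateMix.** Each routine repeatedly runs the mixed burst for its current data. The bandit alternates between examining the leading model and pursuing the largest immediate gain. Phases are measured in *expected* burst lengths, which are known before a burst starts. This permits an optional stopping argument.

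> **Algorithm 1: RateMix**
>
> **Require:** $T,\eta,\epsilon$. Set $L=\lceil\log_2(6/\epsilon)\rceil$, $R=\lceil8\ln(1/\eta)\rceil$ and $n=4LT$.
>
> Repeat for $R$ rounds, stopping at once if $20RLT$ pulls have been made:
>
> 1. Let $\ell$ be a model with the smallest current loss.
> 2. **Leader phase.** Run mixed bursts of model $\ell$ until their expected lengths $\bar c$ sum to at least $n$.
> 3. **Greedy phase.** Run a mixed burst of a model maximizing $U_k(\min_{j\ne k}X_j)$. Repeat, with updated indices, until the expected lengths in this phase sum to at least $n$.

Several ingredients have precedents. Gain per unit cost is the principle behind the ratio index (Goel et al., 2009) and greedy schedules (Streeter and Golovin, 2008). Alternating between a leader and a challenger recalls LUCB (Kalyanakrishnan et al., 2012). Our analysis also uses a version of Whittle's integral bound (Whittle, 1980; Brown and Smith, 2013).

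**Analysis of RateMix.** Let $V(s)$ be the smallest expected loss that a combined search can reach from state $s$ with $T$ further experiments. The key step is that one round recovers a constant share of the benefit of *any* coordinated plan.

**Proposition 4.1.** Under Assumption 3.1, an uninterrupted round started in state $s$ ends in a state $s'$ with
$$\mathbb EM(s')\le\tfrac78M(s)+\tfrac18V(s)+\tfrac58\delta D.$$

The proof is in Appendix B.2. Iterating the proposition and controlling the actual burst lengths gives our first theorem (Appendix B.3).

**Theorem 4.2.** Under Assumption 3.1, for all $K\ge2$, $T\ge1$ and $\eta,\epsilon\in(0,1/2]$, RateMix $(\eta,\epsilon)$-matches budget $T$. It uses budget-aware routines and at most
$$20RLT=O\big(T\log(1/\eta)\log(1/\epsilon)\big)$$
pulls.

To remove the knowledge of $T$, a routine interleaves copies of itself built for different budgets, in the spirit of Luby et al. (1993) and Hyperband (Li et al., 2018). Only $O(\log K)$ copies need to be active at a time (Appendix B.4).

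**Theorem 4.3.** Under Assumption 3.1, for all $K\ge2$ and $\eta,\epsilon\in(0,1/2]$, there are stand-alone routines and a bandit that does not know $T$ with the following property. For every $T\ge1$, the search $(\eta,\epsilon)$-matches budget $T$ after
$$1280(\lceil\log_2K\rceil+1)RLT=O\big(T\log K\,\log(1/\eta)\log(1/\epsilon)\big)$$
pulls.

## 5 Performance Limits on CASH Tasks

**Can better routines or a better bandit avoid the logarithms?** They cannot, even without noise (Appendix B.5).

**Theorem 5.1.** There is an absolute constant $c>0$ such that, for all $K\ge2$, $\eta\in[0,1/2]$ and $\epsilon\in(0,1/64]$,
$$C_{\rm aware}\ge c\log\frac1\epsilon,\qquad C_{\rm alone}\ge c\left(\log\frac K\epsilon+\frac{\log K\,\log(1/\epsilon)}{\log\log(K/\epsilon)}\right).$$
Both bounds hold for observed losses. They remain true if (1) is required only for $T\ge T_0$, for any fixed $T_0$.

Thus the additive term in (1) cannot be dropped, even with two models. In particular, tuning every model separately with the full budget $T$ need not match a combined search with budget $T$.

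**How tight are the bounds?** Combining the three theorems gives the following.

**Corollary 5.2.** Fix $\eta\in(0,1/2]$. Uniformly over $K\ge2$ and $\epsilon\in(0,1/64]$:

- $C_{\rm aware}=\Theta(\log(1/\epsilon))$.
- $C_{\rm alone}$ has order $\log K\log(1/\epsilon)$ up to a factor $O(\log\log(K/\epsilon))$.

Moreover, $C_{\rm alone}=\Theta(\log K)$ for fixed $\epsilon$, and $C_{\rm alone}=\Theta(\log(1/\epsilon))$ for fixed $K$.

**What does it cost to recover the whole improvement?** For $\eta=0$, condition (1) reads $\mathbb EM\le\mathcal L_T^*+\epsilon D$. Since $\mathcal L_0^*-\mathcal L_T^*\le D$, we may apply Theorems 4.2 and 4.3 with both parameters equal to $\epsilon/2$. This gives
$$C_{\rm aware}=O(\log^2(1/\epsilon)),\qquad C_{\rm alone}=O(\log K\log^2(1/\epsilon)).$$
We do not know whether the extra logarithm is needed in general. For observed losses and fixed $K$ it is not (Appendix B.6).

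**Theorem 5.3.** Suppose Assumption 3.1 holds, losses are observed and $\epsilon\in(0,1/2]$. There are stand-alone routines for which round robin achieves $\mathbb EM\le\mathcal L_T^*+\epsilon D$ after $4K\lceil4\ln(K/\epsilon)\rceil T$ pulls, for every $T\ge1$.

## 6 Conclusions, Discussions and Future Work

Under independent priors, two-level CASH can approach the best combined search with a polylogarithmic overhead in a hard budget, and a logarithmic overhead is unavoidable.

**Limitations.** Our results concern the architecture. They give no guarantee for a particular off-the-shelf routine, and we report no experiments. RateMix plans for one model at a time, but finding its bursts may still be computationally hard. The constants are not optimized.

Independence cannot simply be removed. If one outcome of model 1 names the only good configuration among $N$ equally likely configurations of model 2, combined search needs two experiments. A routine for model 2 needs order $N$.

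**Impact on AutoML systems.** The upper bound suggests that routines should mix targets of different ambition and that, under noise, the bandit should keep examining the leader. The lower bound identifies information worth passing down. At fixed accuracy, announcing the total budget once removes the dependence of the price on $K$.

**Future Directions.** Two gaps remain: the factor $\log\log(K/\epsilon)$ for stand-alone routines, and the dependence on $\eta$ as it tends to zero. It would also be useful to identify forms of dependence between models under which the price stays small.

## Appendix A: Preliminaries

Given the seeds, every history of a search is a product event in $(\omega_1,\dots,\omega_K)$. Hence, conditionally on the history, the hidden states remain independent, and $\omega_k$ has its law given $h_k$.

Call a function of the state *superharmonic* if no experiment increases its conditional expectation. Such a function is a supermartingale along every search. Let $G_\ell(s)$ be defined like $V(s)$, but with experiments on model $\ell$ forbidden. Then $V\le G_\ell\le M\le D$.

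**Lemma A.1.** The functions $X_k$, $M$, $V$ and $G_\ell$ are superharmonic. Moreover, if the final data of one bounded search always contain the final data of another, the first has no larger expected loss.

*Proof.* For $X_k$ this is Assumption 3.1. For $M$ it follows from Jensen's inequality, since $M$ is concave and nondecreasing in each $X_k$.

For $V$ or $G_\ell$, let $\pi$ be optimal from $s$. After an extra experiment $a$, we can still run $\pi$ and ignore the outcome of $a$. The final data are those obtained by running $\pi$ first and $a$ second. The expected loss is therefore at most that of $\pi$.

For the last claim, run the smaller search and then the larger one from its beginning. The final data are those of the larger search, and $M$ is a supermartingale. ∎

For a nonempty set $P$ of models, let $v_P(s,t,y)$ be the smallest expected final value of $\min(y,\min_{k\in P}X_k)$ using at most $t$ experiments in $P$. As a function of $y\ge0$, it is concave, nondecreasing, 1-Lipschitz, zero at zero and eventually constant. Hence
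$$v_P(s,t,y)=\mathbb E\min(y,Y_P(s,t))$$
for a bounded random variable $Y_P(s,t)\ge0$ whose survival function is the right derivative of $v_P$. Its law depends only on $t$ and the data of $P$. We draw these auxiliary variables independently.

**Lemma A.2 (Whittle's bound).** For a partition of the models into nonempty sets $P$ and $Q$,
$$V(s)\ge\mathbb E\min(Y_P(s,T),Y_Q(s,T)).$$

*Proof.* We prove the claim for every budget $t$ by induction. Equality holds at $t=0$. For $t\ge1$, Lemma A.1 lets us assume that the optimal search performs an experiment, say in $P$, leading to $s'$. By induction its expected loss is at least
$$\begin{aligned}\mathbb E\,v_P(s',t-1,Y_Q(s,t-1))&\ge\mathbb E\,v_P(s,t,Y_Q(s,t-1))\\&=\mathbb E\,v_Q(s,t-1,Y_P(s,t))\\&\ge\mathbb E\,v_Q(s,t,Y_P(s,t)).\end{aligned}$$
The first step is the Bellman inequality for $v_P$. The last uses that $v_Q$ is nonincreasing in $t$. The final expression is the claimed bound. ∎

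**Lemma A.3.** Let $Z$ and $W$ be superharmonic, with $0\le Z\le D$. Suppose that each burst of a phase lowers $Z$ in conditional expectation by at least
$$\frac{\bar c}{n}\big((1-\delta)Z-W\big),\tag{3}$$
evaluated at the start of the burst. If the phase starts in $s_0$ and ends in $s_\nu$, then
$$\mathbb EZ(s_\nu)\le\tfrac12\big(Z(s_0)+W(s_0)+\delta D\big).$$

*Proof.* Let burst $i=0,1,\dots$ start in $s_i$ and have expected length $\bar c_i$. For $t\in[0,n)$, put
$$\sigma(t)=\min\{i:\bar c_0+\dots+\bar c_i>t\}.$$
Since $\bar c_i$ is known before burst $i$ starts, $\sigma(t)$ is a stopping time, and $\sigma(t)<\nu\le n$.

The expected decrease of $Z$ is nonnegative, so it is at least the positive part of (3). Summing over bursts and applying optional stopping,
$$\begin{aligned}Z(s_0)-\mathbb EZ(s_\nu)&\ge\frac1n\int_0^n\mathbb E\big[(1-\delta)Z(s_{\sigma(t)})-W(s_{\sigma(t)})\big]\,dt\\&\ge(1-\delta)\mathbb EZ(s_\nu)-W(s_0).\end{aligned}$$
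Rearrange and use $Z\le D$. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

If $X=0$, then $X_\rho=0$ almost surely and all claims are trivial. The claims about $y=0$ are trivial as well. Let $X,y>0$.

Jensen's inequality and Assumption 3.1 give $0\le g_\rho(y)\le1$. For $y\le X$ we have $g_\rho(y)=\mathbb E(1-X_\rho/y)_+$, which is nondecreasing in $y$. For $y\ge X$ we have $g_\rho(y)=1-\mathbb E\min(X_\rho,y)/X$, which is nonincreasing.

Each set in the construction is therefore empty or an interval containing $X$. There are finitely many bursts, so the interval reaching furthest left and the one reaching furthest right cover the union. If all sets are empty, any two bursts will do.

Burst $\rho_i$ is drawn with probability $\bar c/(2Lc_{\rho_i})$. This gives the formula for the expected decrease.

Finally, let $a=\min\{1,Tr(y)\}$. If $a\le\delta$, then (2) is trivial. Otherwise choose $j\in\{1,\dots,L\}$ with $2^{-j}\le a\le2^{1-j}$. One of the two bursts chosen for $j$ has rate at least $2^{-j}/T\ge a/(2T)$ at $y$. Hence $U(y)\ge a/(4LT)$. ∎

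### B.2 Proof of Proposition 4.1

The index $\ell$ is fixed throughout the round.

**Leader phase.** We verify (3) with $Z=G_\ell$ and $W=V$. Let $Q$ be the set of models other than $\ell$, and let $Y=Y_Q(s,T)$. The law of $Y$ does not change during this phase, and
$$G_\ell=\mathbb E_Y\min(X_\ell,Y).$$
Every burst has $g_\rho(y)\le\min\{1,Tr_\ell(y)\}$, because $c_\rho\le T$. Lemma A.2 with $P=\{\ell\}$ therefore gives, at the start of each burst,
$$G_\ell-V\le\mathbb E_Y\big[\min(X_\ell,Y)\min\{1,Tr_\ell(Y)\}\big].$$
By Lemma 3.3, the mixed burst lowers $G_\ell$ in expectation by
$$\bar c\;\mathbb E_Y\big[\min(X_\ell,Y)U_\ell(Y)\big]\ge\frac{\bar c}{n}\,(G_\ell-V-\delta G_\ell).$$
This is (3). Let $s^1$ be the state after the phase. Lemma A.3 and $G_\ell\le M$ yield
$$\mathbb EG_\ell(s^1)\le\tfrac12\big(M(s)+V(s)+\delta D\big).\tag{4}$$

**Greedy phase.** We verify (3) with $Z=M$ and the superharmonic function
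$$W=\tfrac12(G_\ell+X_\ell).$$
Fix the state at the start of a burst, and let $y_k=\min_{j\ne k}X_j$. Note that $\min(X_k,y_k)=M$ for every $k$. Let $a$ be a model with $X_a=M$; it need not be $\ell$. Then $y_k=M$ for all $k\ne a$.

Consider a search attaining $G_\ell$. Let it perform $N_k$ experiments on model $k$ and end with losses $X_k'$. Put
$$d_k=M-\mathbb E\min(X_k',y_k).$$
Conditionally on the other hidden states, this search either leaves model $k$ untouched or runs a burst on it. By independence, the conditioning does not change the law of $\omega_k$. Hence $d_k\le Mr_k(y_k)\,\mathbb EN_k$, and
$$\sum_kd_k\le MT\max_kr_k(y_k).\tag{5}$$

On every run we have
$$\min_kX_k'\ge\min(X_a',M)-\sum_{k\ne a}(M-X_k')_+$$
and
$$\min(X_a',M)\ge\min(X_a',y_a)-(X_\ell-M).$$
The second inequality holds for $a\ne\ell$ because $M\le y_a\le X_\ell$. It holds for $a=\ell$ because then $X_a'=X_\ell=M$.

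Taking expectations gives $G_\ell\ge2M-X_\ell-\sum_kd_k$, that is, $2(M-W)\le\sum_kd_k$. Together with (5) and $W\ge0$, this implies
$$M-W\le M\min\{1,T\max_kr_k(y_k)\}.$$
The bandit chooses the largest index. By Lemma 3.3, its burst lowers $M$ in expectation by at least $\frac{\bar c}{n}(M-W-\delta M)$. This is (3).

**Combining the phases.** Since $\ell$ leads at $s$, both $\mathbb EX_\ell(s^1)$ and $\mathbb EM(s^1)$ are at most $M(s)$. By (4),
$$\mathbb EW(s^1)\le\tfrac34M(s)+\tfrac14V(s)+\tfrac14\delta D.$$
Lemma A.3 gives $\mathbb EM(s')\le\frac12(\mathbb EM(s^1)+\mathbb EW(s^1)+\delta D)$, and the proposition follows. ∎

### B.3 Proof of Theorem 4.2

First ignore the limit on pulls. Let $m_i$ be the expected loss after $i$ rounds. Since $V$ is superharmonic, its expectation at the start of any round is at most $\mathcal L_T^*$. Proposition 4.1 gives
$$m_{i+1}\le\tfrac78m_i+\tfrac18\mathcal L_T^*+\tfrac58\delta D.$$
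As $(7/8)^R\le\eta$, we obtain
$$m_R-\mathcal L_T^*\le\eta(\mathcal L_0^*-\mathcal L_T^*)+5\delta D.$$

The expected lengths in one phase sum to at most $n+T\le5LT$. Over the whole run they sum to at most $10RLT$. Let $t_i\le T$ be the actual length of burst $i$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ shows that
$$\exp\Big(\frac1T\sum_{i\le j}\big(t_i-(e-1)\bar c_i\big)\Big)$$
is a supermartingale in $j$, started from $1$.

By Markov's inequality, the total length exceeds $10(e-1)RLT+LT\le20RLT$ with probability at most $e^{-L}\le\delta$. Since $0\le M\le D$, enforcing the limit adds at most $\delta D$ to the expected loss. Finally, $6\delta\le\epsilon$. ∎

### B.4 Proof of Theorem 4.3

Let $C_0$ be the power of two in $[20RL,40RL)$. Put $B_u=C_02^u$ and $\kappa=\lceil\log_2K\rceil$. For each model and each $u\ge0$, *thread $u$* is the RateMix routine for budget $2^u$. It has its own seed and ignores the data of all other threads.

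The stand-alone routine works in stages $i=0,1,\dots$. In stage $i$ it performs $2^i$ further experiments of each thread with $2^i\le B_u\le2^{i+\kappa}$. There are at most $\kappa+1$ such threads, so stage $i$ ends within $(\kappa+1)2^{i+1}$ pulls of this arm.

Suppose that we need the first $t$ experiments of thread $u$, where $1\le t\le B_u$. Let $2^i$ be the smallest power of two that is at least $\max(t,2^{-\kappa}B_u)$. Thread $u$ takes part in stage $i$ and receives at least $t$ experiments there. The required experiments are thus available after at most
$$4(\kappa+1)\max(t,B_u/K)\tag{6}$$
pulls of the arm.

The bandit simulates Algorithm 1 on threads $u=0,1,\dots$ in turn. Whenever the simulation requests an experiment, the bandit pulls that arm until the experiment has been performed. Simulation $u$ makes at most $B_u$ requests. Summing (6) over the arms shows that it needs at most $8(\kappa+1)B_u$ pulls.

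Given $T$, choose $u$ with $T\le2^u<2T$. Simulation $u$ is complete after at most
$$16(\kappa+1)B_u\le1280(\kappa+1)RLT$$
pulls. The simulated search satisfies (1), by Theorem 4.2 and $\mathcal L^*_{2^u}\le\mathcal L^*_T$. The real data contain the simulated data, so Lemma A.1 completes the proof. ∎

### B.5 Proof of Theorem 5.1

Suppose that some way of building routines achieves (1) with factor $C\ge1$ for all $T\ge T_0$. Fix a positive integer $w\ge T_0$, and put
$$b=\lceil\log_2(512C)\rceil,\qquad\tau=2^b\le1024C.$$

Let $\mathcal J$ be a finite set of integer pairs $(i,j)$ with $i\ge0$ and $j\ge1$. Put $p_{ij}=2^{i-j}$, and attach an integer $m_{ij}$ to each pair. We call this choice *admissible* if:

- $\sum_{\mathcal J}p_{ij}\le1/2$;
- $2^{bi}\le m_{ij}\le K-1$ and $8\epsilon\le m_{ij}p_{ij}\le1/2$ for every pair;
- $m_{ij}=2^{bi}$ whenever $\mathcal J$ contains a pair with first coordinate larger than $i$.

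We show that every admissible choice satisfies
$$|\mathcal J|\le2^{16}C.\tag{7}$$
For budget-aware routines we show this when all $m_{ij}$ are equal.

**The hard model.** Its default loss is $1$. For each $(i,j)\in\mathcal J$ it has a *block* of configurations, consisting of $w$ probes and $w2^{bi}$ candidates. At most one block is *active*, and block $(i,j)$ is active with probability $p_{ij}$.

An active block $(i,j)$ has two special configurations: a uniformly random probe with loss $2$, and an independent, uniformly random candidate with loss $3^{-j}$. All other configurations have loss $1$. With probability at least $1/2$, no block is active.

**The instances.** Fix $(i,j)\in\mathcal J$, and write $m=m_{ij}$ and $p=p_{ij}$. Take $m$ independent copies of the hard model and $K-m$ models with constant loss $3^{1-j}$. Then $D=\mathcal L_0^*=3^{1-j}$. Set $T=2mw$.

A combined search can evaluate all probes of block $(i,j)$ in every copy, and then all candidates of one active block if it has found one. Since $mp\le1/2$,
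$$\mathcal L_0^*-\mathcal L_T^*\ge\tfrac23D(1-e^{-mp})\ge\tfrac12Dmp.$$

The two-level search improves on $D$ only by finding the special candidate of a block $(i',j')$ with $j'\ge j$. Call this *success*. The improvement is at most $D$, so (1) implies
$$\mathbb P(\text{success})\ge\tfrac14mp-\epsilon\ge\tfrac18mp.\tag{8}$$
We now bound this probability from above, given at most $B=2Cmw$ pulls.

**Blocks with $i'>i$.** If such blocks exist, then $m=2^{bi}$. Suppose that one of them is active in a given copy. Until its special candidate is found, the run does not depend on that candidate's position. It is therefore found with probability at most $B/(w2^{bi'})=2C\,2^{-b(i'-i)}$.

Summing over copies, over $j'\ge j$ and over $d=i'-i$, these blocks contribute at most
$$4Cmp\sum_{d\ge1}2^{(1-b)d}\le\frac{16C}{\tau}\,mp.\tag{9}$$

**Blocks with $i'\le i$.** The *null sequence* of the hard model's routine is the random sequence of experiments it performs when every outcome is $1$. Its law is the same in all our instances. For budget-aware routines this uses that $T$ is the same.

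Let $q_{i'j'}$ be the probability, given that block $(i',j')$ is active, that the first $\tau w$ entries of the null sequence contain a special configuration. Each entry belongs to one block, and it is special with probability at most $1/w$ when that block is active. Hence
$$\sum_{\mathcal J}q_{i'j'}\le\tau.$$

Let $N_k$ be the number of pulls that copy $k$ would receive if it had no active block, with the seeds and the other models unchanged. It is independent of $\omega_k$, and it equals the actual number of pulls when no block of copy $k$ is active. Therefore $\sum_k\mathbb EN_k\le2B$.

The actual run agrees with this hypothetical run until a special configuration of copy $k$ is evaluated. So, given that block $(i',j')$ is active in copy $k$, success through that block has probability at most
$$q_{i'j'}+\mathbb P(N_k>\tau w)\le q_{i'j'}+\frac{\mathbb EN_k}{\tau w}.$$
The probabilities $p_{i'j'}$ with $i'\le i$ and $j'\ge j$ sum to at most $4p$. These blocks thus contribute at most
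$$mp\Big(S_{ij}+\frac{16C}{\tau}\Big),\qquad S_{ij}=\sum_{\substack{(i',j')\in\mathcal J\\ i'\le i,\ j'\ge j}}2^{-(i-i')-(j'-j)}q_{i'j'}.\tag{10}$$

**Counting blocks.** Since $32C/\tau\le1/16$, the bounds (8)–(10) force $S_{ij}\ge1/16$ for every $(i,j)\in\mathcal J$. Exchanging the order of summation gives
$$\sum_{\mathcal J}S_{ij}\le4\sum_{\mathcal J}q_{i'j'}\le4\tau.$$
Thus $|\mathcal J|\le64\tau$, which proves (7).

**Three admissible choices.** Recall that $\epsilon\le1/64$.

1. Take $i=0$, $\ 2\le j\le\log_2\frac1{8\epsilon}$ and $m_{0j}=1$. All instances have $T=2w$, so (7) applies to budget-aware routines and gives $C=\Omega(\log(1/\epsilon))$.
2. Take $i=0$, $\ 2\le j\le\log_2\frac{K-1}{8\epsilon}$ and $m_{0j}=\min(2^{j-1},K-1)$. For stand-alone routines, (7) gives $C=\Omega(\log(K/\epsilon))$.
3. Take $0\le i\le I=\lfloor\log_2(K-1)/b\rfloor$, $\ j=(b+1)i+t$ with $3\le t\le\log_2\frac1{8\epsilon}$, and $m_{ij}=2^{bi}$. Then $p_{ij}=2^{-bi-t}$ and $m_{ij}p_{ij}=2^{-t}$, so the choice is admissible.

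In the third choice, $b(I+1)\ge\log_2K$, and there are at least $\frac17\log_2(1/\epsilon)$ values of $t$. Also $b\le10+\log_2C$. For stand-alone routines, (7) gives
$$7\cdot2^{16}\,C\,(10+\log_2C)\ge A,\qquad A=\log_2K\,\log_2(1/\epsilon).$$
Hence $C=\Omega(A/\log A)$, and $\log A=O(\log\log(K/\epsilon))$. Averaging this bound with the one from the second choice completes the proof. ∎

### B.6 Proof of Theorem 5.3

**One model.** Let $z_1<\dots<z_N$ be the possible values of $X$. Among bursts started from empty data, let $\rho_i$ maximize $\mathbb P(X_\rho\le z_i)$, and call the maximum $p_i$. We claim that, for every $d\ge1$, some randomized procedure with at most $dT$ experiments has final loss $X'$ satisfying
$$\mathbb P(X'\le z_i)\ge p_i-(3/4)^d\quad\text{for all }i.\tag{11}$$

There are finitely many deterministic procedures. By the minimax theorem, it suffices to achieve (11) on average over an arbitrary distribution of $i$. Represent that distribution as $i(u)$, with $u$ uniform on $[0,1]$ and $i(\cdot)$ nondecreasing.

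Fix the hidden state, and let $S$ be the set of $u$ for which $\rho_{i(u)}$ reaches loss at most $z_{i(u)}$. Start from $[a,b]=[0,1]$ and repeat the following step $d$ times. Draw $u$ uniformly from $[a,b]$ and run $\rho_{i(u)}$ from its beginning. Set $b=u$ if $u\in S$, and $a=u$ otherwise.

Consider
$$\Psi=1-b+|S\cap[a,b]|.$$
A draw $u\in S$ raises $\Psi$ by $|[u,b]\setminus S|$. A draw $u\notin S$ lowers it by $|S\cap[a,u]|$. The expected rise and the expected fall both equal
$$\frac{\big|\{(u,u'):a\le u<u'\le b,\ u\in S,\ u'\notin S\}\big|}{b-a}.$$
So $\Psi$ is a martingale, started from $|S|$.

Each step multiplies the expected length of $[a,b]$ by at most $3/4$. At the end, therefore, $\mathbb E(1-b)\ge|S|-(3/4)^d$. Because losses are observed, $X'\le z_{i(u)}$ for every $u>b$. Averaging over the hidden state proves the averaged form of (11), and hence the claim.

**All models.** Fix $z\ge0$. Let $F_k(h_k,t)$ be the smallest probability that $X_k>z$ after at most $t$ further experiments on model $k$. Every combined search with $t$ experiments left ends with $M>z$ with probability at least $\prod_kF_k(h_k,t)$. This follows by induction on $t$: use the Bellman inequality for the model chosen next, and monotonicity in $t$ for the other factors.

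Now run the procedure from (11) independently on every model, with $d=\lceil4\ln(K/\epsilon)\rceil$. Then
$$\mathbb P(M>z)\le\prod_kF_k(\emptyset,T)+K(3/4)^d\le\prod_kF_k(\emptyset,T)+\epsilon.$$
Integrating over $z\in[0,D]$ gives $\mathbb EM\le\mathcal L_T^*+\epsilon D$.

Finally, let each routine run these procedures for budgets $1,2,4,\dots$ in order. Within $4dT$ pulls it has completed one for a budget of at least $T$. Round robin gives every routine that many pulls by time $4KdT$. ∎
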